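# Multi-Agent Path Finding on Strongly Connected Digraphs below Capacity: average and worst-case plan length within a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Agent Path Finding (MAPF) on a strongly connected digraph can be solved in polynomial time, but the resulting plans can be far longer than necessary. We determine how many moves a given digraph requires. Fix ε > 0. Assume that the digraph is not a partially-bidirectional cycle, that its capacity K exceeds a constant depending on ε, and that there are k ≤ (1−ε)K agents. Here K is, up to one, the largest fleet for which all instances are feasible. Then the average length of an optimal plan lies between Ω(kμ + k²μ/w) and O(kμ log k + k²μ/w), where μ is the mean distance and w measures the room for overtaking. We give a polynomial-time algorithm whose average and worst-case plan lengths are within a factor O(log k) of the best possible on each such digraph. The factor is constant when k ≥ w log k.

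## I. INTRODUCTION

We consider a fleet of agents on the vertices of a directed graph. One agent at a time moves along an edge to a free vertex, and each agent must reach its own target. This is the MAPF problem. It models automated guided vehicles in a warehouse with one-way lanes.

Ardizzoni, Saccani, Consolini and Locatelli [1] showed that, on a strongly connected digraph, the directions of the edges do not affect feasibility. They noted that their plans are often much longer than optimal ones, and left their shortening as future work. Directions do affect length, since undoing a single move may require sending the whole fleet around a cycle. We ask how many moves a *given* network requires, and whether one efficient algorithm comes close to this number on all networks.

**Literature review.** Let n be the number of vertices, k the number of agents and Δ the diameter. For undirected graphs, Kornhauser, Miller and Spirakis [4] proved that Θ(n³) moves are needed on the worst graphs. Nakamigawa and Sakuma [5] characterize the cubic cases when there are at least two holes and all instances are feasible. Under these assumptions they also obtain plans of length O(kΔ + k³/(n−k) + k² log k). For parallel motion, near-optimal bounds are known on special undirected graphs, such as grids [9] and random cubic graphs [7].

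For digraphs, diBOX [3] handles the strongly biconnected case with two holes in O(n³) moves. The journal version [2] of [1] gives plans of length O(kn²c) on strongly connected digraphs, where c is the maximum corridor length. On general digraphs, and already on acyclic ones, feasibility is NP-complete [6]. None of these upper bounds is compared with the optimum of the digraph at hand.

**Statement of contribution.** For fleets that stay a fixed fraction below capacity, we show that, up to a logarithmic factor, long plans have only two causes. One is distance. The other is that the whole network is a one-way ring with little room for overtaking. Theorem 2.4 gives the formula, its exact assumptions, and an algorithm that attains it. To our knowledge, this is the first guarantee for MAPF on general strongly connected digraphs that is nearly tight for each digraph. It concerns the average and the maximum over instances, because a comparable guarantee for each single instance would imply P = NP.

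Several ingredients have precedents. Sorting with queues and stacks goes back to [10], round-trip distances to [12], and planning along ears to [3] and the work it builds on. Our Sweep Lemma and Two Arms Lemma are related to the transcription method and the divide-and-conquer on trees in [5], but they cannot rely on running a plan backwards. Counting triples whose cyclic order changes is used in [7], following a potential argument of [8].

## II. PROBLEM DEFINITION

Let D = (V,E) be a strongly connected digraph with n vertices, without loops or parallel edges, and let G(D) be its underlying simple graph. Paths, walks and cycles are directed unless stated otherwise, and a cycle may have two vertices. Degrees, neighbours and bridges refer to the underlying graph. We write d(u,v) for directed distance, |X| for the number of vertices of X, and log x for max(1, log₂ x). If G(D) is a cycle, D is a *partially-bidirectional cycle*.

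A *configuration* puts k labelled pebbles on distinct vertices. The set of occupied vertices is its *placement*, and the other vertices are *holes*. A *move* takes one pebble along an edge to a hole. A *plan* is a sequence of moves.

**Definition 2.1 (MAPF problem).** An instance consists of an initial configuration (s_p) and a target configuration (t_p). We seek a short plan from the first to the second. OPT denotes the minimum number of moves.

We write avg and max for the mean and the maximum over all instances with k pebbles on D. Put

$$\mu=\frac1{n^2}\sum_{u,v}d(u,v),\qquad W=\max\sum_p d(s_p,t_p).$$

The average of Σ d(s_p,t_p) is kμ, so W ≥ kμ.

**Definition 2.2.** An *isthmus* is a path of G(D) whose edges are bridges and whose inner vertices have degree two. A single vertex counts as an isthmus. Let c(D) be the largest number of vertices of an isthmus. The *capacity* is K(D) = n − c(D).

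By [1], an instance is feasible on D if and only if it is feasible on G(D). Together with the criterion of [4], this shows that the largest k for which all instances are feasible differs from K(D) by at most one, unless G(D) is a cycle.

**Definition 2.3.** A *corridor* is a path with all edges present in both directions, possibly a single vertex. A *valve* is a digraph with two distinct vertices, its entrance and its exit, that has a path from entrance to exit and no path from exit to entrance. Its other vertices are *inner*.

A *ring decomposition* builds D from disjoint corridors P₁,…,P_f and valves J₁,…,J_f, with f ≥ 1. The entrance of J_i is identified with the last vertex of P_i, and its exit with the first vertex of P_{i+1}, with indices modulo f. The *overtaking number* w(D) is the least total number of inner vertices of the valves in a ring decomposition.

Splitting one vertex into an entrance and an exit shows that w ≤ n−1. For n ≥ 3, w = 0 holds only for partially-bidirectional cycles.

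**Theorem 2.4.** *For each ε ∈ (0,1) there are a constant K₀ and a deterministic polynomial-time algorithm with the following property. Let D be strongly connected and not a partially-bidirectional cycle, let K(D) ≥ K₀, and let 1 ≤ k ≤ (1−ε)K(D). Then the algorithm solves every instance, and the length ALG of its plan satisfies*

$$\Omega\Big(k\mu+\frac{k^2\mu}{w}\Big)\le \operatorname{avg}\mathrm{OPT}\le\operatorname{avg}\mathrm{ALG}\le O\Big(k\mu\log k+\frac{k^2\mu}{w}\Big),$$

$$\Omega\Big(W+\frac{k^2\mu}{w}\Big)\le \max\mathrm{OPT}\le\max\mathrm{ALG}\le O\Big(W+k\mu\log k+\frac{k^2\mu}{w}\Big).$$

*The implied constants depend only on ε.*

**Example 2.5.** A one-way cycle with one extra vertex, attached by a two-way edge, has w = 1. An average instance needs Θ(k²n) moves.

In contrast, a closed walk through two distinct ends of a valve must go around the whole ring, so w ≥ n − 2Δ. Hence, under the assumptions of the theorem, O(kΔ log k) moves suffice whenever Δ ≤ n/4.

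The theorem gives a quantitative form of the equivalence in [1].

**Corollary 2.6.** *Under the same assumptions, the ratio of avg OPT on D to avg OPT on G(D) equals (μ(D)/μ(G(D)))·(1 + k/w(D)), up to a factor O(log k).*

*Proof.* View G(D) as a symmetric digraph. If a ring decomposition had three corridor vertices, the reverse of a path through a valve would lie in the same valve. So its overtaking number is at least n−2. Apply Theorem 2.4 to both digraphs. ∎

## III. Lower bounds

**Lemma 3.1 (Overtaking Lemma).** *If w ≥ 1 and k ≥ 240w, then avg OPT ≥ (n−w)k²/(80w).*

*Proof.* Unroll an optimal ring decomposition into an infinite periodic chain of corridors P_i and valves J_i, i ∈ ℤ. Let a_i and b_i be the first and last vertex of P_i. Every pebble has one copy per period, and every plan lifts to the chain. A copy that stands on a corridor separates the other copies into those ahead of it and those behind it.

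Call a pebble *regular* if it starts and ends on corridors. At least k−2w pebbles are regular. Fix a copy x of a regular pebble, which starts in P_α, ends in P_β and makes ℓ_x moves. We count the copies y that x *passes*, meaning that y starts ahead of x and ends behind it.

For α ≤ i ≤ β, let e_i be the first time x is at b_i, or the final time if there is none. Let σ_i be the last time up to e_i at which x is at a_i, or 0 if there is none. During [σ_i,e_i] the copy x stays in P_i, so no copy changes side. Thus y changes from ahead to behind in one of the remaining time intervals. Since no valve can be crossed backwards:

- if this happens in [e_i,σ_{i+1}], then y is on an inner vertex of J_i at one of these two times;
- if it happens in [0,σ_α], then y is on an inner vertex of J_{α−1} at time σ_α;
- if it happens after e_β, then y is on an inner vertex of J_β at time e_β.

So x passes at most 2w⌈(β−α+2)/f⌉ copies. Also ℓ_x ≥ (n−w)⌊(β−α−1)/f⌋. Summing over the regular pebbles, at most 2w(OPT/(n−w) + 3k) pairs of them are involved in a passing in an optimal plan.

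If three regular pebbles change their cyclic order, some pair among them is involved in a passing. In a random instance, each regular triple changes order with probability 1/2. Each pair lies in fewer than k triples, so the expected number of pairs involved is at least $\binom{k-2w}{3}/(2k)\ge k^2/20$. Therefore avg OPT ≥ (n−w)(k²/(40w) − 3k), which gives the claim. ∎

Every plan has length at least Σ d(s_p,t_p). If k < 240w, then k²μ/w = O(kμ). Otherwise Lemma 3.1 applies, and n−w ≥ μ/2. This proves both lower bounds of Theorem 2.4.

**Observation 3.2.** The logarithm cannot be dropped from the upper bounds. Take two cycles with m+1 vertices each, sharing one vertex, and let k ≤ m. All corridor vertices of a ring decomposition lie on one cycle, so w ≥ m. The pebbles form two queues, and each passage through the common vertex offers four choices. A plan of length ℓ has at most ℓ/m + k passages. Comparing the number of choices with k! gives avg OPT = Ω(kn log k) for large k.

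**Observation 3.3.** Under the assumptions of Theorem 2.4, approximating OPT within n^{1−η} is NP-hard for every fixed η > 0. Take an instance on an acyclic digraph with m vertices, where feasibility is NP-hard [6]. Add a path with N vertices, with edges from all old vertices to its first vertex and from its last vertex to all old vertices. If the old instance is feasible, then OPT ≤ m². Otherwise OPT > N. Choose for N a large enough power of m.

## IV. Sorting pebbles on strongly connected digraphs

All constants in this section are absolute.

### A. Basic plans

The first lemma is standard; see [11] for undirected graphs.

**Lemma 4.1.** *In a strongly connected digraph, a placement {u₁,…,u_p} can be changed into a placement {v₁,…,v_p} with at most Σ d(u_i,v_i) moves.*

*Proof.* By the triangle inequality, we may assume that common vertices are paired with themselves. For each other pair, take a shortest path from u_i to v_i. Move the last pebble on it to v_i, the preceding pebble to the vertex just vacated, and so on. This replaces u_i by v_i in d(u_i,v_i) moves. ∎

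A strongly connected digraph *sorts p pebbles in T moves* if every instance on it with p pebbles has a plan of length at most T. We use the following facts freely.

1. The same bound then holds for fewer pebbles. Add dummy pebbles, and delete their moves from the plan.
2. The bijection produced by Lemma 4.1 is known in advance. So it suffices to realize all bijections between two fixed placements, and the property passes to every strongly connected superdigraph. Each of these reductions adds at most 2p times the diameter.
3. On a cycle Z with p pebbles and a hole, any configuration with the same cyclic order is reached in O(p|Z|) moves. Pack the pebbles into a train, advance it, and unpack it.
4. A tree with m vertices is covered by O(1 + m/q) subtrees with at most q vertices each. To see this, cut a traversal of the tree into pieces.

An *ear* of a subdigraph X is a path with both ends in X, or a cycle with one vertex in X, whose other vertices lie outside X. We require at least one such *inner* vertex. The ear is *open* if it is a path. *Adding* an ear means passing to the subdigraph induced by X and the ear.

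**Lemma 4.2 (Ear Lemma).** *Let X be a strongly connected subdigraph of D.*

*(a) If X has no open ear, each component of G(D) − X is adjacent to exactly one vertex of X.*

*(b) If X ≠ D is induced, we can add an ear so that the result X′ has c(X′) ≤ max(c(X), c(D)+1).*

*Proof.* (a) For z outside X, consider the vertices of X that reach z through outside vertices, and those that z reaches in this way. Both sets are nonempty. Without open ears, both consist of the same single vertex. This vertex is the same for adjacent outside vertices.

(b) Only an ear that is a 2-cycle can create a bridge. Add an open ear if there is one. Otherwise, if possible, add an ear at a vertex of degree at least two in X. A new isthmus then has two vertices. If this is also impossible, (a) shows that every isthmus of X is an isthmus of D. Any ear then lengthens it by at most one vertex. ∎

A *window* of a plan is a moment together with a set of pebbles that can then be permuted arbitrarily among their vertices, with all other pebbles ending where they were. The trajectories of the pebbles in the plan are its *tracks*. By inserting permutations at windows, we transfer pebbles between tracks.

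**Lemma 4.3 (Sweep Lemma).** *Suppose that a plan for p pebbles ends in its initial placement and has t windows. Suppose that every pebble belongs to a window, and that q ≥ 1 common pebbles belong to all windows and return to their own vertices. If the plan and each window permutation cost at most T, then every permutation of the placement is realized in O(tTp/q) moves.*

*Proof.* Repeat the plan 2⌈p/q⌉+1 times. The desired permutation assigns each pebble a final track. Divide the non-common tracks into batches of at most q, and spend two repetitions on each batch. In the first, bring every pebble destined for the batch to a common track, by exchanging it with a pebble not destined for the batch. In the second, exchange each of them with the occupant of its final track. Finished batches are not touched. The last repetition orders the common tracks. ∎

### B. Digraphs of small radius

**Lemma 4.4 (Three Stores Lemma).** *There is a constant λ ≥ 1 with the following property. If every vertex of Y lies on a closed walk of length at most R through a vertex r, and |Y| ≥ λ(R+q), then Y sorts q pebbles in O(qR log q) moves.*

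*Proof.* We may assume that q is a power of two. Let m = |Y|.

*Three stores.* Take trees of shortest paths from r and to r. Call a vertex *heavy* in a tree if it has more than m/100 descendants. Each tree has at most 100(R+1) heavy vertices. In each tree, pack the subtrees left by deleting them into at most 101 classes of size at most m/50.

A *cell* is the intersection of a class of one tree with a class of the other. For large λ, the cells cover at least m/2 vertices. Choose a largest cell, discard its two classes, and repeat twice. We obtain cells S₁, S₂, S₃, each with at least m/30000 ≥ 4q vertices. The two tree paths of a vertex of S_i avoid the other two cells.

*Blocks.* Fix i and delete the other two cells. For t = 1,2,…, take a shortest closed walk ω_t through r that meets a still unassigned vertex of S_i. Assign all such vertices on ω_t to block t. The walk has length at most R and avoids all later blocks. By minimality, it visits each vertex of its own block once.

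We *write* pebbles from r to the blocks in decreasing order of t. Afterwards we *read* them back to r in increasing order of t. Within a block, both operations start with the vertex that comes last on ω_t. No route is obstructed, each transfer costs at most R, and each block works as a queue.

*Groups.* Suppose that q pebbles arrive in consecutive groups of size s, where s divides q. We can write them so that each group is read consecutively. If the blocks of size at least s contain 2q vertices, fill them with whole groups. A block of size b takes ⌊b/s⌋ ≥ b/(2s) groups, which is enough. Otherwise the smaller blocks contain 2q vertices. Bundle consecutive small blocks into q/s bundles of size between s and 2s, and use one bundle per group.

*Sorting.* Give the pebbles distinct codes of log₂ q bits, and start with a single group in S₁. In round j, read the groups in turn. Send pebbles with j-th bit 0 to S₂ and the others to S₃. At the end of each group, move the content of S₃ to S₂. Thus S₂ receives groups of half the size. Then exchange the roles of S₁ and S₂.

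Each round costs O(qR). By induction, the set of vertices occupied by the pebbles with a given prefix depends only on that prefix. So we can choose the codes to realize any bijection to the final placement. ∎

### C. Filters

**Definition 4.5.** Let Y have an entrance and an exit, with every vertex on a walk from the first to the second. A *stream* is a known sequence of pebbles, supplied one at a time at the entrance on request. We call Y a *b-filter* if, for each j ≤ b, any stream of s pebbles, j of them marked, can be delivered one at a time at the exit with the marked pebbles last, in O(s(|Y| + j log j)) moves.

**Lemma 4.6 (Filter Lemma).**

*(a) If Y is as above and some path from entrance to exit misses b vertices, then Y is a b-filter.*

*(b) Let Y be strongly connected. Suppose that for each 1 ≤ j ≤ b it contains a cycle with more than 2j vertices, or a subdigraph that sorts 2j pebbles in O(j² log j) moves. Then Y is a b-filter for any entrance and exit.*

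*(c) Disjoint b_i-filters joined in series by paths form a (Σb_i)-filter.*

*Proof.* (a) Unmarked pebbles follow the path. Marked pebbles are parked off it, in decreasing order of distance from the entrance. At the end they leave in increasing order of distance to the exit.

(b) Admit the pebbles j at a time. After each batch, release the unmarked ones, and release the marked ones at the end. At most 2j pebbles are present.

With a cycle, use access paths that meet it only at their ends. Pack the waiting pebbles just before the entry point and admit the batch. Then make one full turn, during which the pebbles to be released leave.

With a sorting subdigraph, use Lemma 4.1 to vacate the entrance and to bring pebbles to the exit. Before each series of releases, sort once so that the right pebbles leave.

(c) The first filter moves up to b₁ marked pebbles to the end. The following filters treat the preceding pebbles as their stream, and then let these last ones pass singly. A filter runs only when the next one requests a pebble. The cost bounds add, with the same implied constant. ∎

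**Lemma 4.7 (Conveyor Lemma).** *Let b ≥ 1. Join the exit of a b-filter to its entrance by a path with at least p inner vertices, all outside the filter. If the resulting digraph has m vertices, it sorts p pebbles in O(pm(p/b + log p)) moves.*

*Proof.* We may assume b ≤ p. Keep the pebbles as a queue on the path, and rank them by their desired order. In a round, each pebble goes from the head of the queue through the filter to the tail. Advancing the queue costs O(m) per pebble.

In each of the first ⌈p/b⌉ rounds, the front part not yet treated is one stream, with up to b highest ranks marked. The other pebbles pass singly. This produces correctly ordered groups of size at most b, at cost O(p(m + b log b)) per round.

In each later round, every group is a stream with its upper half marked. The i-th such round costs O(p(m + 2^{−i}b log b)), and O(log b) rounds suffice. Since p ≤ m, the sum is as claimed. ∎

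**Corollary 4.8.** *If a strongly connected digraph Y has a cycle with at least 3p vertices, and at least 3p other vertices, it sorts p pebbles in O(p|Y| log p) moves.*

*Proof.* Choose three disjoint paths with p vertices on the cycle. Each vertex off the cycle lies on a walk that meets the cycle exactly at its two ends, and so avoids one of the three paths. Some path is avoided by the walks of p such vertices. These walks and the rest of the cycle form a p-filter. Apply Lemma 4.7. ∎

### D. Sorting around a junction

A *core* is a strongly connected union X of at most four cycles that has a vertex of degree at least three. An *arm* is a sequence of cycles, each meeting X or an earlier cycle of the sequence.

**Lemma 4.9 (Two Arms Lemma).** *Suppose that a core X has two arms that share no vertex outside X. Suppose that each arm covers at least 700q vertices outside X, and that all the cycles involved have at most q vertices. Then a subdigraph with O(q) vertices sorts q pebbles in O(q² log q) moves.*

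*Proof.* The *depth* of a cycle in an arm is the number of vertices outside X on earlier cycles of that arm. Let ℓ be the largest length among the cycles of the core and those arm cycles whose length exceeds 1/16 of their depth. Let s₀ be the largest power of two not exceeding max(1, ℓ/6). Then ℓ < 12s₀.

For i = 1,2, let F_i(t) be the union of X and the cycles of arm i of depth less than t. It is strongly connected. For t ≤ 700q, it has between t and t + max(ℓ, t/16) vertices outside X.

*The centre.* The digraph F₁(200s₀) ∪ F₂(200s₀) has O(s₀) vertices and contains a cycle of length ℓ. It sorts 2s₀ pebbles in O(s₀² log s₀) moves. For ℓ ≥ 6, this is Corollary 4.8. For ℓ < 6, its size is bounded and s₀ = 1. Two pebbles can be exchanged at a vertex of degree at least three in the underlying graph, and hence in the digraph by [1].

*Bins.* For each power of two s with s₀ ≤ s < 2q, arm i has three *bins of level s*. They are the vertex sets F_i(t+50s) ∖ F_i(t) for t = 200s, 250s, 300s. Each has at least s vertices. The bins of level s/2 come before those of level s.

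*Crossing.* Suppose that two sets of s pebbles lie in bins of level s, one in each arm, and that there are no other pebbles up to and including these bins. We construct a plan that exchanges the two sets, moves no other pebble, and puts every pebble of one set in a common window with every pebble of the other.

For s = s₀, the subdigraph up to the two bins contains the centre. It therefore sorts all 2s₀ pebbles, and one window suffices.

For s > s₀, use Lemma 4.1 to put half of each set in each of the two deepest bins of level s/2 in its arm. The three bins of this level in each arm act as a stack. By Lemma 4.1, the top half of one stack can be moved onto the other in O(s²) moves. So the four halves form a row A₁A₂B₁B₂, and any two neighbours in the row can be brought to the two tops.

Cross recursively the halves in positions (2,3), (1,2), (3,4) and (2,3). The row becomes B₁B₂A₁A₂, and every A_i has crossed every B_j. Move the pebbles back to the two bins of level s. The cost, including one permutation per window, satisfies T(s) ≤ 4T(s/2) + O(s²). Hence T(s) = O(s² log s).

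Now take q ≤ s < 2q, and let the second set consist of dummies. Given any matching between the two sets, exchange each matched pair once, at a common window. This realizes every bijection between two fixed placements of the first set. ∎

**Proposition 4.10.** *There is an integer constant Λ with the following property. If Y is strongly connected and K(Y) ≥ Λq, we can find in Y either a cycle with more than q vertices, or a subdigraph with O(q) vertices that sorts q pebbles in O(q² log q) moves.*

*Proof.* Fix a cycle through each edge. We may assume that all these cycles have at most q vertices.

If the diameter is at most 2200q, put R = 4400q. Unite closed walks of length at most R through one vertex until they cover λ(R+q) vertices, and apply Lemma 4.4.

Otherwise take u,v with d(u,v) > 2200q. Take a shortest sequence Z₁,…,Z_t of fixed cycles in which u ∈ Z₁, v ∈ Z_t and consecutive cycles meet. Nonconsecutive cycles are disjoint. The union is strongly connected, so it has more than 2200q vertices. Call Z_i *central* if the cycles before it cover at least 704q vertices, and so do those after it. The central cycles are consecutive and cover more than 790q vertices.

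Suppose that a vertex x of a central Z_i has degree at least three in Y. Take as core Z_i and the fixed cycles through three edges from x to distinct neighbours. Take Z_{i−1},Z_{i−2},… and Z_{i+1},Z_{i+2},… as arms, and apply Lemma 4.9.

Otherwise the central cycles are 2-cycles and form a corridor P, whose vertices have degree at most two. If an edge of P is not a bridge, its two ends are joined by an edge or, by Lemma 4.2(a), by an open ear. This gives a cycle through all of P.

In the remaining case, extend P to a maximal isthmus. Deleting its edges and inner vertices leaves two strongly connected parts. One part F has at least K(Y)/2 vertices. By maximality, the end x of the isthmus in F has degree at least three. Take a core at x. One arm consists of the 2-cycles along the isthmus, and the other of the fixed cycles in F, suitably ordered. Apply Lemma 4.9. ∎

### E. Exchanging pebbles with a crowded digraph

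**Lemma 4.11 (Exchange Lemma).** *There is a constant M with the following property. Let X be strongly connected, with at least j pebbles and at least c(X) + Mq holes, where j ≤ q. Let A be an out-tree and B an in-tree in X, with at most q vertices each. From a suitable placement, X can receive j pebbles, one at a time, at prescribed vertices of B, and then release j of its earlier pebbles at prescribed vertices of A. This takes O(q|X| log q) moves.*

*Proof.* Let a and b be the roots of A and B, and let P be a path from b to a. If |P| < 4q, grow a subdigraph Y from b by applying Lemma 4.2(b) inside X. Stop when |Y| > c(X) + 8Λq, or when the next ear has at least 8q inner vertices. In each case below we reserve c(X) + O(q) vertices, and put all uninvolved pebbles elsewhere.

*Case 1: |P| ≥ 4q, or we stop at a long ear.* In the first situation let P′ = P and N = A ∪ B. In the second let P′ be the ear and N = A ∪ B ∪ P ∪ Y. Then P′ has at least 2q vertices outside N.

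Keep N and the first j of these vertices empty, and put the outgoing pebbles on the last j. The incoming pebbles reach P′ through N and park on the first j vertices, farthest first. The outgoing pebbles then leave along P′ and through N.

*Case 2: |Y| > c(X) + 8Λq.* Let N = A ∪ B ∪ P, so that |N| ≤ 6q. Keep N ∪ Y empty except for the outgoing pebbles. Since c(Y) ≤ c(X)+1, Proposition 4.10 applies to Y with parameter 8q.

Suppose that Y sorts 8q pebbles. Park the incoming pebbles on the j vertices of Y ∖ N nearest from b in Y, farthest first. The outgoing pebbles wait on other vertices of Y ∖ N. Then sort, keeping all these pebbles in Y ∖ N, so that the outgoing ones are nearest to b. They leave through b, P and A, nearest first.

Suppose instead that Y has a cycle Z with more than 8q vertices. Take paths in Y from b to Z and from Z to b that meet Z only at z₁ and z₂, respectively. Park the incoming pebbles on the first j vertices of Z ∖ N starting from z₁. The outgoing pebbles wait on the next j. Turn the pebbles on Z until the outgoing ones occupy the last j vertices of Z ∖ N up to z₂, and the incoming ones the j before those. The outgoing pebbles now leave as before. ∎

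## V. Path planner for strongly connected digraphs

From now on, D and k satisfy the assumptions of Theorem 2.4, K = K(D), and constants may depend on ε. Choose a vertex r that minimizes Σ_v ρ(v), where ρ(v) = d(r,v) + d(v,r). Then Σ_v ρ(v) ≤ 2nμ.

### A. Small mean distance

**Proposition 5.1.** *There is γ = γ(ε) > 0 such that, if μ ≤ γn, every instance is solved in Σ_p (d(s_p,r) + d(r,t_p)) + O(kμ log k) moves.*

*Proof.* Put R = 4μ/ε and q = ⌊εn/(20λ)⌋. For small γ we have R ≤ q/2. Let Y be induced by the vertices with ρ(v) ≤ R. By Markov's inequality, |Y| ≥ (1−ε/2)n. Shortest paths between r and a vertex of Y stay in Y. By Lemma 4.1, it suffices to show that Y sorts k pebbles in O(kR log k) moves.

Unite shortest closed walks through r and vertices of Y to obtain X ⊆ Y with εn/4 ≤ |X| ≤ εn/2. By Lemma 4.4, X sorts any p ≤ 4q pebbles in O(pR log p) moves. This settles the case k ≤ q.

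For k > q, put q pebbles on X and the others on Y ∖ X. Cover each of the two shortest-path trees of Y at r by O(1) subtrees with at most q vertices. For each pair of subtrees, one from each tree, take X together with both tree paths of every vertex in their intersection.

This digraph is strongly connected, has diameter at most 2R, and has at most 2q + 2R ≤ 3q vertices outside X. Its at most 4q pebbles therefore form a window of cost O(kR log k). These O(1) windows cover all pebbles, and each contains the q pebbles on X. Apply the Sweep Lemma to the empty plan. ∎

### B. Growing a subdigraph that sorts

When μ > γn, we can afford O(kn log k) moves. Let h = n − k, so that h ≥ c(D) + εK. Put

$$L=\lceil100/\varepsilon\rceil,\qquad q=\min(k,\lfloor\theta K\rfloor).$$

We use finitely many inequalities of the form aq ≤ εK, where a depends only on ε. We choose θ > 0 small enough for all of them, and then K₀ ≥ 1/θ.

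Call an induced strongly connected subdigraph X *adequate* if c(X) ≤ c(D) + εK/2 and X sorts max(4q, |X|−h) pebbles in O(kn log k) moves. This number of pebbles is O(q), because |X|−h ≤ k = O(q).

**Lemma 5.2 (Growth Lemma).** *If D has an adequate subdigraph, then D sorts k pebbles in O(kn log k) moves.*

*Proof.* This is immediate if q = k, so assume K = O(q). Grow the subdigraph to D by Lemma 4.2(b), which preserves the bound on c. All members of this sequence with at most h+3q vertices are adequate. Start from the last of them, or from the given subdigraph if there is none.

Group the remaining ears into steps. Each step adds either a single ear or at most q vertices, and the first step adds a single ear. After the first step at most k vertices remain, so O(k/q) = O(1) steps suffice. We show that a step from X to X′ = X ∪ S preserves adequacy, multiplying the cost by a constant.

If |X| > h+3q, fill S and put |X|−h pebbles on X. Then X has h ≥ c(X) + Mq holes, so the Exchange Lemma applies.

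If |X| ≤ h+3q, we are in the first step. Put 3q pebbles on X and the other |X′|−h−3q on the ear. Since X sorts 4q pebbles, it can receive up to q pebbles and release as many others, as in Lemma 4.6(b).

In both cases, designate q pebbles on X as common. By sorting in X, we obtain the placement required for each exchange and ensure that no common pebble leaves. The pebbles on X form a window at the start and after each exchange. By the Sweep Lemma, it remains to bring every pebble of S into X using O(1) exchanges. A final sort restores the placement and the common pebbles.

*A single ear.* Its pebbles form a queue. Repeatedly let the first j ≤ q enter X, advance the rest, and append j pebbles from X. Here A and B are the two ends of the ear.

*At most q vertices.* A longest isthmus of D meets X in a subpath, possibly empty. The inner vertices of this subpath have no neighbours in S. Delete them from a spanning out-tree and a spanning in-tree of X. Each tree leaves at most two subtrees, with at most K+2 vertices in total. Cover these by O(K/q) = O(1) out-trees A and in-trees B with at most q vertices each.

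For each pair (A,B), let S_{AB} be the set of vertices of S that lie on a walk from A to B through S. These sets cover S. For each pair in turn, make one exchange. Empty S_{AB} into B, nearest vertices first, and refill it from A, farthest vertices first, with distances measured through S_{AB}. Every pebble of S enters X in one of these exchanges. ∎

**Lemma 5.3 (Two Queues Lemma).** *Let Z be a cycle with more than 5q vertices, and Q a path disjoint from Z with at least q vertices. Suppose there are paths from Z to the first vertex of Q and from the last vertex of Q to Z. Suppose they have at most q inner vertices in total, all outside Z ∪ Q. Then the subdigraph X induced by all these vertices is adequate.*

*Proof.* No edge of Z or Q is a bridge of X, so c(X) ≤ q+3. Let p = max(4q, |X|−h). Put min(p, |Z|−q−1) ≥ 4q pebbles on Z, viewed as a list, and the others on Q, viewed as a queue. Since h ≥ 3q+1, at least q holes remain on Q. Two operations cost O(kn) each:

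1. during one turn of Z, remove up to q chosen pebbles and append them, in list order, to the queue;
2. move up to q pebbles from the head of the queue to the end of the list.

Perform operation 1. Then use O(1) pairs of operations 2 and 1 to pass the old content of the queue from its head to its tail. Finally perform operation 2. This moves the chosen pebbles to the end of the list, keeping their order, and restores the queue.

With O(1) repetitions we obtain any stable partition of the list, and O(log k) partitions sort it. So the pebbles on Z form a window of cost O(kn log k). A further O(1) pairs of operations 1 and 2 bring every pebble of Q to Z, while q common pebbles stay on Z. Apply the Sweep Lemma. ∎

### C. Long cycles

Let C be a cycle with more than Lq vertices. A *detour* is a walk with both ends on C and no other vertex on C, other than an edge of C. It is *trivial* if it is the reverse of an edge of C. Call C *local* if the ends of every detour are joined by a path of C with at most 5q edges. This path is the *span* of the detour.

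A detour from x to y ≠ x is *forward* if its span runs from x to y, and *backward* otherwise. A *shortcut* is a forward detour shorter than its span.

A *stretch* is a path of C with ⌊ε|C|/4⌋ vertices. We use two facts.

**(F1)** A path of C with at most ε|C|/8 vertices, in particular a span, lies in at least a fraction ε/8 of all stretches. So, given weights on such paths, some stretch contains paths carrying at least a fraction ε/8 of the total weight.

**(F2)** If |X| ≤ |C| + 2q, then max(4q, |X|−h) pebbles fit on C outside a stretch. Indeed, C has at most one vertex on an isthmus, so |C| ≤ K+1, while h ≥ εK.

The next lemma builds either a large filter or a ring decomposition that explains why the filter is small.

**Lemma 5.4 (Ring Lemma).** *Suppose that C is local, has no shortcut, and misses u < q vertices of D. Then there is a b-filter with b ≥ 1 and b = Ω(min(q,w)) that meets C in a subpath of a stretch, running from its entrance to its exit.*

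*Proof.* Whenever we compare a bounded number of overlapping spans, we number the relevant part of C by consecutive integers.

*Step 1: at most 3u vertices lie in spans of forward detours.* For z off C, let π(z) be the minimum of x+t over all walks of length t from a vertex x of C to z that do not meet C again. Consider a forward detour x,z₁,…,z_t,y. Since there is no shortcut, t ≥ 1 and π(z_t) ≥ y−1. Also π(z₁) ≤ x+1 and π(z_{i+1}) ≤ π(z_i)+1. So each vertex of the span is within distance one of some π(z).

*Step 2: stages.* Call an edge of C *reversible* if it lies in the span of a backward detour. Call a vertex of C *plain* if it lies in no span of a nontrivial detour.

Let v lie in the span of a nontrivial detour, and let m ≤ 2Λq. Suppose that the edges of this span, and the m edges on each side of v, are all reversible. Take the detour, a backward detour over each of these edges, and all their spans. We call the union Y a *stage*. It is strongly connected. It meets C in a path with at most (4Λ+21)q ≤ ε|C|/8 vertices, whose ends we take as entrance and exit.

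The nontrivial detour either gives v a third neighbour or bypasses v. So no isthmus of Y contains vertices of this path on both sides of v, and K(Y) ≥ m. By Proposition 4.10 and Lemma 4.6(b), Y is a ⌊m/(2Λ)⌋-filter.

A nontrivial detour exists because D is not a partially-bidirectional cycle. If all edges of C are reversible, we take m = 2Λq and obtain a q-filter. So assume that some edge is irreversible.

*Step 3: a ring decomposition.* Deleting the irreversible edges cuts C into paths S_i. From each S_i, remove the vertices that lie in a span containing an irreversible edge. This removes a prefix and a suffix, and leaves a possibly empty path S′_i. Such spans belong to forward detours, so at most 3u vertices are removed in total. Let P_i be a longest run of plain vertices in S′_i, and put x_i = |S′_i| − |P_i|.

The nonempty P_i are corridors, since their edges can be reversible only through trivial detours. The span of each nontrivial detour lies in one gap between these corridors. Two detours with a common inner vertex lie in the same gap, since the start of one and the end of the other are joined by a nontrivial detour.

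Each gap, together with its detours, is a valve: it contains an irreversible edge, and no detour crosses that edge backwards. Therefore

$$w\le n-\sum_i|P_i|\le 4u+\sum_i x_i.\tag{1}$$

If all P_i are empty, (1) holds trivially.

*Step 4: one stage per path.* Suppose x_i ≥ 1. More than |P_i| consecutive vertices of S′_i have at least ⌊(x_i−1)/2⌋ vertices of S′_i on each side. So one of them, v, is not plain. Build a stage Y_i at v with m = min(⌊(x_i−1)/2⌋, 2Λq). All spans used lie in S_i.

These stages are disjoint. Otherwise two detours with spans in different paths S_i would share an inner vertex. Combining them would give a backward detour over an irreversible edge between the two spans.

Let b_i = ⌊m/(2Λ)⌋. If b_i ≥ 1, then b_i = Ω(min(q,x_i)). If b_i = 0, then x_i = O(1). At most u stages contain a vertex off C. In any other stage, the nontrivial detour is a chord, and it is backward because there is no shortcut. Such a stage contains a cycle with at least three vertices, so we may raise b_i from 0 to 1. By (1),

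$$u+\sum_i b_i=\Omega(\min(q,w)).$$

*Step 5: the filter.* If u ≥ Σb_i, choose a detour through each vertex off C. By (F1), some stretch contains the spans chosen for Ω(u) of these vertices, and Lemma 4.6(a) applies. Otherwise (F1) gives a stretch containing stages with total weight Ω(Σb_i). Join them along C and apply Lemma 4.6(c). ∎

**Proposition 5.5.** *D sorts k pebbles in O(kn(log k + k/w)) moves.*

*Proof.* Apply Proposition 4.10 with parameter Lq. If it returns a sorting subdigraph, that subdigraph has O(Lq) ≤ εK/2 vertices and induces an adequate one. Lemma 5.2 then applies. Otherwise we have a cycle C with more than Lq vertices, and we distinguish four cases.

1. *C is not local.* Some detour from x to y, which we may take to be a path, leaves at least 5q inner vertices on both paths of C between x and y. Let Z consist of the detour and the path of C from y to x, and let Q be the rest of C. Apply Lemmas 5.3 and 5.2.

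If C is local, add ears to it until the set U of new vertices has at least q elements or no vertex is left.

2. *Some added ear has at least q inner vertices.* These form a path Q, joined to C through fewer than q earlier vertices of U. Apply Lemmas 5.3 and 5.2.

3. *There is no such ear, and |U| ≥ q.* Then |U| < 2q, and every vertex of U lies on a detour through U. By (F1) and Lemma 4.6(a), some stretch and its detours through U form an Ω(q)-filter. By (F2) and the Conveyor Lemma, C ∪ U sorts the required number of pebbles. Its isthmuses have at most 2q vertices, so it is adequate. Apply Lemma 5.2.

4. *C misses fewer than q vertices of D.* If there is a shortcut, use it to replace C by a shorter cycle and start again. The new cycle has more than n − 6q > Lq vertices. This happens at most n times. If there is no shortcut, apply the Ring Lemma. By (F2) with X = D, all k pebbles fit on the rest of C. The Conveyor Lemma sorts them in O(kn(k/b + log k)) moves, and k/b = O(1 + k/w). ∎

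### D. The algorithm

1. Compute all distances, the mean distance μ and the vertex r.
2. If μ ≤ γn, return the plan of Proposition 5.1.
3. Otherwise return the plan of Proposition 5.5.

*Proof of Theorem 2.4.* The lower bounds were proved in Section III. In step 3 we have n = O(μ). So in both cases

$$\mathrm{ALG}\le\sum_p\big(d(s_p,r)+d(r,t_p)\big)+O\Big(k\mu\log k+\frac{k^2\mu}{w}\Big).$$

By the choice of r, the sum has average at most 2kμ. This proves the bound on avg ALG.

For the maximum, fix the starts and average the inequality d(s_p,r) ≤ d(s_p,t′_p) + d(t′_p,r) over all target configurations (t′_p). This gives Σ d(s_p,r) ≤ W + 2kμ. Symmetrically, Σ d(r,t_p) ≤ W + 2kμ.

All constructions use shortest paths, reachability tests, greedy choices and the simulation of plans of polynomial length. The only exhaustive search is on the centre of bounded size in Lemma 4.9. The recursion in that lemma makes O(q²) calls, and the one in Lemma 5.2 has bounded depth. The value of w is never needed. Hence the running time is polynomial for fixed ε. ∎

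## VI. Conclusions and Future Work

Under the assumptions of Theorem 2.4, distances and the overtaking number determine the average and the worst-case length of optimal plans up to a factor O(log k). One polynomial-time algorithm attains both bounds, and it is within a constant factor when k ≥ w log k.

The theorem does not cover fleets whose size approaches the capacity, where transporting the holes becomes a further cost. Our constants are large and grow quickly as ε decreases, and the algorithm has not been implemented. It also remains open to decide exactly which digraphs need the logarithmic factor.
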